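# THE SHARP WORST-CASE CONNECTIVITY COST OF SHARED CONTINUOUS COORDINATES IN WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

All actions of a world model update one latent state. For $k\ge2$ generic symmetric linear actions in dimension $d$, a shared orthogonal basis is known to need $\Theta(kd^2)$ connections, against $kd$ for separate bases. We determine the worst-case cost of sharing when the actions are arbitrary continuous maps of a compact $d$-dimensional metric space and the encoder and latent updates may be arbitrary continuous maps. The answer is
$$\Theta\big(kd\,\min\{d,\log 2k\}\big)$$
connections, with absolute constants. For each fixed $\varepsilon>0$, every such system embeds exactly in at most $\lceil(2+\varepsilon)d\rceil$ units, each of which reads $O(\log 2k)$ units under each action. The wiring does not depend on the dynamics. Two inputs per unit suffice at width $O(k^{O(1)}d)$. A matching lower bound holds at every width for a suitable system on the cube. Thus, for a fixed number of actions, linear connectivity requires no common structure among them. The results count connections rather than parameters, and the coordinates are in general not smooth.

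## 1 INTRODUCTION

A world model encodes the state of an environment as a latent vector and predicts by updating that vector (Ha & Schmidhuber, 2018). Structured models divide the vector into units, ideally so that each unit reads only a few others (Battaglia et al., 2016; Kipf et al., 2020). Whether this is possible depends on the coordinates, and every action has to use the same ones.

Anonymous (2026) measured the price of this constraint for symmetric linear actions and orthogonal changes of basis. With scalar units, a generic family needs $kd$ connections in separate bases and $(k-1)d^2+d$ in a shared basis. That paper also showed that a sparse pattern common to all actions avoids the quadratic cost. However, world models use nonlinear encoders, often with more units than the state has dimensions. This raises the question studied here: how many connections does sharing cost when the encoder is free?

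We determine the worst-case answer for continuous encoders. Sharing costs a factor of order $\min\{d,\log 2k\}$ over separate coordinates. For fixed $k$ this factor is bounded, so the quadratic growth disappears. This holds for all continuous deterministic actions on compact finite-dimensional metric spaces. It also holds for the generic linear families that exhibit the growth in orthogonal coordinates.

Our contributions are the following.

- We construct one sparse wiring that supports an exact latent model of every such system. At width $\lceil Kd\rceil$, with $K$ bounded away from $2$ from above, each unit reads $O(\min\{d,1+\log k/\log K\})$ units under each action.
- We construct a system for which this tradeoff is optimal up to constants. On that system no width lowers the order of the total count.
- On the same system, a wiring that is identical for all actions needs at least $kd\min\{k,\lceil d/2\rceil\}$ connections. The logarithmic cost therefore requires the action to choose the wiring.

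These are representation theorems, in the same sense as Kolmogorov's superposition theorem. They give no bound on parameter counts, learning or sensitivity to noise.

## 2 BACKGROUND & MOTIVATION

For one generic diffeomorphism, the delay coordinates of Takens (1981) give a sparse model. Of the $2d+1$ units, all but one copy their successor, so $O(d)$ connections suffice. With two actions the delay line becomes a tree. A constant fraction of the updates then leave any finite part of the tree, and the saving is lost.

For arbitrary continuous actions one can apply the superposition theorem of Kolmogorov (1957), as extended to compact metric spaces by Ostrand (1965). It gives $2d+1$ shared units with additive updates. Each unit reads all units, so the count is $k(2d+1)^2$. For $d\ge2$, no smaller fixed family represents all continuous functions additively (Sternfeld, 1985). At the other extreme, Kuang et al. (2026) obtain sparse linear updates from one-hot codes. Those models are approximate, and their width is exponential in $d$. We know of no earlier exact representation of arbitrary actions with $o(d^2)$ connections, even for $k=2$.

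The main difficulty is closure. A feedforward circuit may introduce intermediate values freely. A value stored in a persistent state must itself be updated, in one step, under every action. Inserting helper units one layer at a time therefore multiplies their number by $k$ at each layer. We instead solve for all helper units at once, through a linear equation in a space of continuous functions.

Several ingredients come from earlier work. The construction uses Ostrand's covers, the category argument of Kahane (1975), the duality with measures used by Sternfeld (1985), and the expander inequality of Berinde et al. (2008). The lower bound adapts cell sampling from data structures (Siegel, 2004; Panigrahy et al., 2010; Larsen, 2012), where tradeoffs of the same shape appear. Those arguments count bits, and a real-valued unit holds unboundedly many. We replace the bit count by the index of Yang (1954), applied to maps with a lifting property of the kind studied by Dranishnikov (1984).

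## 3 SETUP

Let $d,k\ge1$. A *system* is a nonempty compact metric space $X$ of covering dimension at most $d$, together with continuous actions $\mathcal T=(T_1,\dots,T_k)$, $T_a:X\to X$. Compact subsets of $\mathbb R^d$ and compact $d$-manifolds are admissible state spaces.

A *model* of *width* $N$ consists of a continuous injective encoder $z:X\to\mathbb R^N$ and continuous updates $F_a:\mathbb R^N\to\mathbb R^N$ such that
$$z\circ T_a=F_a\circ z\qquad(a=1,\dots,k).\tag{1}$$
The decoder $z^{-1}$ is continuous on $z(X)$, and (1) makes rollouts exact at every horizon.

A *wiring* of the model is a family of sets $P_a(i)\subseteq[N]$ such that component $i$ of $F_a$ depends only on the coordinates in $P_a(i)$. Its *fan-in* is $\max_{a,i}|P_a(i)|$, and its number of *connections* is $\sum_{a,i}|P_a(i)|$. For linear actions $A_a$ and $z(x)=Q^\top x$ with $Q$ orthogonal, the least such number counts the nonzero entries of the matrices $Q^\top A_aQ$. This is the count of Anonymous (2026) at block size one. A fixed block size changes it by a bounded factor.

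Let $C_{\rm sh}(\mathcal T)$ be the least number of connections over all models of all widths, and let $C_{\rm sep}(\mathcal T)=\sum_aC_{\rm sh}(T_a)$. Write $C^*_{\rm sh}(d,k)$ and $C^*_{\rm sep}(d,k)$ for their suprema over systems. Logarithms are natural.

**Theorem 1 (Worst-case cost of sharing).** *For all $d,k\ge1$, with absolute implied constants,*
$$C^*_{\rm sep}(d,k)=\Theta(kd),\qquad C^*_{\rm sh}(d,k)=\Theta\big(kd\min\{d,\log 2k\}\big).$$

Section 4 gives the lower bound and Section 5 the upper bound. The appendices contain the full proofs.

## 4 OBSTRUCTION

### 4.1 Growth with the number of actions

**Theorem 2 (Lower bounds for continuous encoders).** *There is an absolute constant $c>0$ with the following property. For all $d,k\ge1$ there are $k$ continuous surjective actions on $[-1,1]^d$ such that:*

1. *every model has at least $c\,kd\min\{d,\log2k\}$ connections;*
2. *for $K\ge2$, every model of width at most $\lceil Kd\rceil$ has fan-in at least $c\min\{d,\,1+\log k/\log K\}$;*
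3. *every model whose wiring is the same for all actions has at least $kd\min\{k,\lceil d/2\rceil\}$ connections.*

*Proof sketch.* To each set of units we assign a rank, the Borsuk–Ulam index of the pairs of states that it distinguishes. The actions are chosen so that ranks add across actions, up to $\lceil d/2\rceil$. Now sample about $d/4$ units. If the wiring is too sparse, the sample determines too many outputs, and their ranks add up to more than the rank of the sample. See Appendix A. □

### 4.2 Differentiable coordinates

The dimension count of Anonymous (2026) extends to smooth encoders by linearization. We record this because it limits the regularity that a sparse construction can have.

**Proposition 1.** *Let $k\ge2$. For almost every family of $k$ symmetric linear actions on $\mathbb R^d$, the following holds. Suppose that (1) holds at some width, that $z$ has an injective derivative at $0$, and that each $F_a$ is differentiable at $z(0)$. Then there are at least $(k-1)d(d+1)/2+d$ connections.*

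The proof is in Appendix C.

## 5 COMPATIBILITY

We now show that in continuous coordinates all systems fit one sparse wiring.

### 5.1 A universal wiring

**Theorem 3 (Sparse shared coordinates).** *For each $K_0>2$ there is a constant $C$ with the following property. For all $d,k\ge1$ and $K\ge K_0$, there are $N\le\lceil Kd\rceil$ and sets $P_a(i)\subseteq[N]$ with*
$$|P_a(i)|\le C\min\Big\{d,\ 1+\frac{\log k}{\log K}\Big\}$$
*such that every system has a model with this wiring. The updates can be taken additive:*
$$z_i(T_ax)=\sum_{j\in P_a(i)}\varphi_{aij}\big(z_j(x)\big),\qquad \varphi_{aij}:\mathbb R\to\mathbb R\ \text{continuous}.$$

*Proof sketch.* There are two kinds of units. A *Kolmogorov unit* labels small disjoint cells of $X$, at arbitrarily fine scales. At each state and scale, at most $d$ of these units fall outside their cells. Each update reads a short random list of Kolmogorov units. At every state, all but a few updates therefore see a clear majority of valid labels.

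The few remaining updates vary with the state. Their values are supplied by *carrier units*, which all updates read linearly through an expander. Expansion lets the carriers serve any small set of updates at once. A duality argument makes this exact, with a bound on the carriers that does not depend on the actions. After the carriers are scaled down, the task of updating them is a small perturbation of a surjective operator, and a geometric series solves it. See Appendix B. □

The condition $K>2$ cannot be dropped, since some $d$-dimensional polyhedra do not embed in $\mathbb R^{2d}$ (van Kampen, 1933). The fan-in is optimal up to a constant by Theorem 2.

*Proof of Theorem 1.* Theorem 3 with $K=K_0=3$ gives the upper bound on $C^*_{\rm sh}$. Applied to one action at a time, it gives the upper bound on $C^*_{\rm sep}$. Theorem 2 gives the lower bound on $C^*_{\rm sh}$. An embedding of the $d$-cube has at least $d$ nonconstant coordinates, and each needs a connection under a surjective action. Hence $C^*_{\rm sep}\ge kd$. □

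### 5.2 Consequences

**Corollary 1 (Linear actions).** *Any $k$ invertible linear actions on $\mathbb R^d$, in particular any generic symmetric family, satisfy (1) for a topological embedding $z:\mathbb R^d\to\mathbb R^{3d}$ and continuous updates with $O(kd\log2k)$ connections.*

*Proof.* The actions extend continuously to the sphere $\mathbb R^d\cup\{\infty\}$. Apply Theorem 3 with $K=3$. □

**Corollary 2 (Two inputs per unit).** *There is an absolute constant $C$ such that every system has an additive model of fan-in at most two and width at most $Ck^Cd$. Its wiring depends only on $d$ and $k$. For $d\ge3$ and $k\ge2$, some system has no model of fan-in one at any width.*

The proof is in Appendix C.

For fixed $k$ and $K$, the union of the $k$ wirings in Theorem 3 has $O(d)$ edges. So the common sparse envelope that Anonymous (2026) assumes always exists in continuous coordinates.

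Smoothness can be recovered at the price of exactness. For $X$ in a Euclidean space, first approximate the decoder by a polynomial map. Then approximate $z$ and the $\varphi_{aij}$ by polynomials on compact sets. The wiring is unchanged, and uniform continuity makes the error over any fixed horizon as small as desired. This gives no bound on the degrees.

## 6 CONCLUSION

In continuous coordinates, the worst-case cost of sharing is a factor of order $\min\{d,\log2k\}$. It is attained at width arbitrarily close to $2d$, in ratio, by a wiring that depends on the action but not on the dynamics. For fixed $k$, the quadratic cost of generic linear families comes from restrictions on the coordinates and updates, such as differentiability.

Two questions remain open. Our hard system is not constructed to be smooth, and we do not know whether linear actions need the factor $\log k$. We also do not know the optimal count under a prescribed Hölder bound on the encoder, decoder and updates.

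## A PROOF OF THE OBSTRUCTION

In this appendix $X=[-1,1]^d$ and $D=\lceil d/2\rceil$. All maps are continuous.

### A.1 The hard system

Say that $T=(T_1,\dots,T_k):X\to X^k$ has the *lifting property* if every map $\phi:\Sigma\to X^k$ from a finite simplicial complex of dimension less than $D$ equals $T\circ\psi$ for some $\psi:\Sigma\to X$.

**Lemma 1.** *Some $T$ has the lifting property.*

*Proof.* This is a standard factorization argument, and the theorems used can be found in Engelking (1978). Let $Z$ be the disjoint union of one copy of $\Sigma$ for each pair $(\Sigma,\phi)$, where the complexes have vertices in $\mathbb N$. Then $Z$ is metrizable and $\dim Z\le D-1$, so its Stone–Čech compactification has $\dim\beta Z\le D-1$. The maps $\phi$ together extend to a map $\beta Z\to X^k$.

By Mardešić (1960), a map from a compact Hausdorff space of dimension at most $D-1$ to a compact metric space factors through a compact metric space $Y$ with $\dim Y\le D-1$. Since $2D-1\le d$, the Menger–Nöbeling theorem embeds $Y$ in $X$. Extend $Y\to X^k$ to $T:X\to X^k$ by Tietze's theorem. The composite $\Sigma\to\beta Z\to Y\subseteq X$ is the required lift. □

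Taking $\Sigma$ to be a point shows that every $T_a$ is surjective.

### A.2 The index

Let $U$ be a metrizable space with a free involution $\nu$. Let $\omega\in H^1(U/\nu;\mathbb F_2)$ be the class of the double cover, in singular cohomology. Define
$$\operatorname{ind}U=\sup\{j\ge1:\omega^{j-1}\ne0\},\qquad\operatorname{ind}\emptyset=0.$$
This is one more than the usual cohomological index. The following facts are classical (Yang, 1954; Conner & Floyd, 1960; see Daneshpajouh & Meunier, 2023, for background). A *free complex* is a finite simplicial complex with a free simplicial involution.

**Lemma 2.**

- (a) *An equivariant map $U\to V$ gives $\operatorname{ind}U\le\operatorname{ind}V$. Also $\operatorname{ind}S^{j-1}=j$.*
- (b) *For open invariant sets, $\operatorname{ind}(U\cup V)\le\operatorname{ind}U+\operatorname{ind}V$.*
- (c) *If $\operatorname{ind}U\ge j\ge1$, some free complex of dimension less than $j$ and index at least $j$ maps equivariantly to $U$.*
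- (d) *The join of nonempty free complexes satisfies $\operatorname{ind}(\Sigma*\Sigma')\ge\operatorname{ind}\Sigma+\operatorname{ind}\Sigma'$.*

*Proof.* Part (a) follows from naturality and the cohomology of projective space.

For (b), classes that vanish on $U/\nu$ and on $V/\nu$ lift to relative classes, so their cup product vanishes on the union.

For (c), the class $\omega^{j-1}$ is nonzero on some singular cycle. That cycle is carried by a map from a finite complex of dimension $j-1$. Pull back the double cover to this complex.

For (d), the connecting map in the transfer sequence of a double cover is the cap product with $\omega$. Hence $\operatorname{ind}\Sigma\ge j$ exactly when there are mod 2 chains $c_0,\dots,c_{j-1}$, with $c_i$ of dimension $i$, such that $c_0$ has an odd number of vertices and $\partial c_i=(1+\nu)c_{i-1}$ for $i\ge1$. Take such chains in $\Sigma$, and such chains $c'_0,\dots,c'_{j'-1}$ in $\Sigma'$. The chain $\zeta=(1+\nu)c_{j-1}$ is an invariant reduced cycle. Therefore $\partial(\zeta*c'_0)=\zeta$ and $\partial(\zeta*c'_i)=(1+\nu)(\zeta*c'_{i-1})$. So
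$$c_0,\dots,c_{j-1},\ \zeta*c'_0,\dots,\zeta*c'_{j'-1}$$
is a sequence of the same kind in the join. □

### A.3 Ranks add across actions

Fix actions with the lifting property and a model of them. Delete the constant units and substitute their values into the updates. This increases neither the width nor any set $P_a(i)$, and a wiring common to all actions remains so. Since $T_a$ is surjective, every remaining unit has $|P_a(i)|\ge1$.

For $I\subseteq[N]$ let $z_I=(z_i)_{i\in I}$ and
$$\Delta_I=\{(x,x')\in X^2:z_I(x)\ne z_I(x')\},\qquad\operatorname{rk}I=\operatorname{ind}\Delta_I,$$
where the involution swaps $x$ and $x'$. The sets $\Delta_I$ are open and $\Delta_{I\cup I'}=\Delta_I\cup\Delta_{I'}$. Thus $\operatorname{rk}$ is monotone and subadditive.

Each $\Delta_{\{i\}}$ is nonempty and maps equivariantly to $S^0$ by the sign of $z_i(x)-z_i(x')$. The map $x\mapsto(x,-x)$ sends $S^{d-1}$ equivariantly into $\Delta_{[N]}$. Hence
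$$\operatorname{rk}\{i\}=1,\qquad\operatorname{rk}I\le|I|,\qquad N\ge\operatorname{rk}[N]\ge d.$$

For $J\subseteq[N]$ put $I_a(J)=\{i:P_a(i)\subseteq J\}$.

**Lemma 3.** *For every $J\subseteq[N]$,*
$$\operatorname{rk}J\ge\min\Big\{D,\ \sum_a\operatorname{rk}I_a(J)\Big\}.$$

*Proof.* Let $j$ be the right side, and assume $j\ge1$. Choose integers $0\le j_a\le\operatorname{rk}I_a(J)$ with sum $j$. For each $a$ with $j_a\ge1$, Lemma 2(c) gives a free complex $\Sigma_a$ of dimension less than $j_a$ and index at least $j_a$, with an equivariant map to $\Delta_{I_a(J)}$. This map has the form $\xi\mapsto(\phi_a(\xi),\phi_a(\nu\xi))$.

The join $\Sigma$ of these complexes has dimension less than $j\le D$ and index at least $j$. Write its points as $\xi=\sum_a\tau_a\xi_a$. Define $\phi:\Sigma\to X^k$ to have $a$-th component
$$\frac{\tau_a}{\max_b\tau_b}\,\phi_a(\xi_a),$$
read as $0$ when $\tau_a=0$ or $j_a=0$. This map is continuous, so $\phi=T\circ\psi$ for some $\psi:\Sigma\to X$.

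Given $\xi$, choose $a$ with $\tau_a$ maximal. Then $T_a\psi(\xi)=\phi_a(\xi_a)$ and $T_a\psi(\nu\xi)=\phi_a(\nu\xi_a)$. Some unit $i\in I_a(J)$ distinguishes these two states. Since $z_i\circ T_a$ is a function of $z_J$, we get $z_J(\psi(\xi))\ne z_J(\psi(\nu\xi))$. So $\Sigma$ maps equivariantly to $\Delta_J$, and $\operatorname{rk}J\ge j$. □

### A.4 Sampling units

Let $Q_a(\sigma)=\{i:|P_a(i)|\le\sigma\}$.

**Lemma 4.** *Let $1\le\sigma\le d/8$ be an integer, let $\operatorname{rk}J_0<d/8$, and put $N'=N-|J_0|$. If $\operatorname{rk}Q_a(\sigma)\ge d/8$ for every action $a$ in a set $\mathcal A$, then*
$$|\mathcal A|\le12\,(8N'/d)^\sigma\log(16N/d).$$

*Proof.* Subadditivity gives $N'>7d/8$. Form $J$ by adding to $J_0$ a uniformly random set of $\lfloor d/4\rfloor$ other units. Then $\operatorname{rk}J<3d/8<D$, so Lemma 3 gives
$$\sum_a\operatorname{rk}I_a(J)<3d/8.\tag{2}$$
Since $\lfloor d/4\rfloor-\sigma+1\ge d/8$, each $i\in Q_a(\sigma)$ lies in $I_a(J)$ with probability at least $\pi=(d/(8N'))^\sigma$.

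Take $\ell=\lceil\pi^{-1}\log(16N/d)\rceil$ independent copies of $J$. The expected number of units of $Q_a(\sigma)$ missed by all $\ell$ sets $I_a(J)$ is at most $Ne^{-\pi\ell}\le d/16$. For $a\in\mathcal A$, subadditivity then gives
$$d/8\le\ell\;\mathbb E\operatorname{rk}I_a(J)+d/16.$$
Summing over $\mathcal A$ and using (2) yields $|\mathcal A|\le6\ell\le12\pi^{-1}\log(16N/d)$. □

*Full proof of Theorem 2.* Use the actions of Lemma 1.

*Part 1.* Write the number of connections as $Bkd$, so that $B\ge1$. We may assume $B\le d/20$. Let $\mathcal A$ be the set of actions with at most $2Bd$ connections. Then $|\mathcal A|\ge k/2$ and $N\le2Bd$.

Let $\sigma$ be the least integer with $\operatorname{rk}Q_a(\sigma)\ge d/8$ for all $a\in\mathcal A$. Since $Q_a(0)$ is empty, $\sigma\ge1$. For some $b\in\mathcal A$, the set $J_0=Q_b(\sigma-1)$ has rank less than $d/8$. Each of the $N'$ units outside $J_0$ has at least $\sigma$ connections under $b$, so $N'\sigma\le2Bd$. As $N'>7d/8$, we get $\sigma<16B/7<d/8$. Lemma 4 now gives
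$$k/2\le12\,(16B/\sigma)^\sigma\log(32B)\le12\,e^{6B}\log(32B).$$
Hence $\log2k=O(B)$.

*Part 2.* Let $\sigma\ge1$ be the fan-in. We may assume $\sigma\le d/8$. Apply Lemma 4 to all actions with $J_0=\emptyset$. Since $N\le2Kd$, it gives $k\le12(16K)^\sigma\log(32K)$. Hence $1+\log k/\log K=O(\sigma)$.

*Part 3.* Suppose $P_a(i)=P(i)$ for all $a$. Then $i\in I_a(P(i))$ for every $a$, so Lemma 3 gives $|P(i)|\ge\min\{D,k\}$. Sum over the $k$ actions and the $N\ge d$ units. □

## B PROOF OF THE UNIVERSAL CONSTRUCTION

Constants in this appendix depend only on $K_0$. We use two theorems of Ostrand (1965) about a compact metric space $X$ with $\dim X\le d$.

- **Covers.** For every open cover of $X$ and every $n\ge d+1$, there are $n$ discrete families of open sets such that the union of any $d+1$ of the families covers $X$ and refines the given cover.
- **Superposition.** There are $y_1,\dots,y_{2d+1}\in C(X)$ such that every $f\in C(X)$ equals $\sum_q\varphi_q\circ y_q$ for some continuous $\varphi_q:\mathbb R\to\mathbb R$.

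### B.1 Kolmogorov units

**Lemma 5.** *Let $n\ge2d+1$. There is a continuous injection $y:X\to\mathbb R^n$ with the following property. For each $\epsilon>0$ there are finite families $\mathcal C_1,\dots,\mathcal C_n$, each consisting of disjoint compact cells of diameter less than $\epsilon$, such that:*

1. *for every $x$, the set $S(x)=\{q:x\notin\bigcup\mathcal C_q\}$ has at most $d$ elements;*
2. *$y_q$ maps distinct cells of $\mathcal C_q$ to disjoint sets.*

*Proof.* Take Ostrand's families for a cover by small balls. They are finite by compactness. Replace each member $V$ by $\{x:\operatorname{dist}(x,X\setminus V)\ge\tau\}$ and discard empty sets. For small $\tau>0$, any $d+1$ families still cover $X$, by the Lebesgue number lemma. So there are arbitrarily fine families with property 1.

Let $G_\epsilon\subseteq C(X)^n$ be the set of $y$ for which families with both properties exist at scale $\epsilon$. It is open, because disjoint compact sets are at positive distance.

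It is also dense. Given $y$, choose cells on which it oscillates very little. By Tietze's theorem, a small perturbation makes each $y_q$ take distinct constant values on the cells of $\mathcal C_q$.

By Baire's theorem there is $y\in\bigcap_lG_{1/l}$. For $x\ne x'$, take $\epsilon<\operatorname{dist}(x,x')$ and $q\notin S(x)\cup S(x')$. Then $y_q(x)\ne y_q(x')$, so $y$ is injective. □

### B.2 The wiring

Put
$$L=1+\frac{\log k}{\log K},\qquad N=\lceil Kd\rceil,\qquad n=\lceil(K/2+1)d\rceil,\qquad m=N-n.$$
We will use $n$ Kolmogorov units and $m$ carriers. A *row* is a pair $r=(a,i)\in[k]\times[N]$. There are $M=kN\le2K^Ld$ rows.

Choose $\gamma\in(0,1)$ with $\beta:=(1-\gamma)/2>2/(K_0+2)$, and set
$$\eta=\gamma/24,\qquad c_1=\tfrac14-\tfrac1{2K_0},\qquad\delta=c_12^{-1-1/\eta},\qquad s=\lceil C_1L\rceil.$$
Here $C_1\ge2/\eta$ is a constant so large that $2^{\eta x/2}\ge8ex/\delta$ for all $x\ge C_1$.

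Suppose first that $d<s/\delta$. Take as encoder the $2d+1$ functions of the superposition theorem, which separate points, and expand each $y_i\circ T_a$ in them. The fan-in is $2d+1=O(\min\{d,L\})$, so Theorem 3 holds in this case.

From now on assume $d\ge s/\delta$. Then $L\le d$, and $m\ge2c_1Kd-1\ge c_1Kd$. Let $j=\lfloor\delta d/s\rfloor$, so that $j\ge1$ and $j\ge\delta d/(2s)$. The choice of $C_1$ gives
$$K^{\eta s}\ge K^L2^{\eta s/2}\ge8esK^L/\delta\ge2eM/j.\tag{3}$$

**Lemma 6.** *For some $t=O(L)$, each row $r$ can be given lists $p(r,1),\dots,p(r,s)\in[m]$ and $q(r,1),\dots,q(r,t)\in[n]$ with the following properties.*

1. *The $p$-lists of any $i\le2j$ rows contain at least $(1-\eta)si$ distinct values.*
2. *Let $f_r(S)$ be the fraction of entries of the $q$-list of $r$ that lie in $S$. If $|S|\le d$, then at most $j$ rows have $f_r(S)>\beta$.*

*Proof.* Choose all entries independently and uniformly.

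For property 1, reveal the entries of $i$ given rows one at a time. Each repeats an earlier value with conditional probability at most
$$\frac{si}m\le2^{-1/\eta}\frac{i}{2jK}.$$
So at least $\eta si$ repeats occur with probability at most $2^{si}(si/m)^{\eta si}\le(i/(2jK))^{\eta si}$. Since $\eta s\ge1$, the union bound and (3) show that property 1 fails with probability at most
$$\sum_{i=1}^{2j}\Big(\frac{eM}i\Big)^i\Big(\frac i{2jK}\Big)^{\eta si}\le\sum_{i\ge1}\Big(\frac{eM}{2j}K^{-\eta s}\Big)^i\le\frac13.$$

For property 2 it suffices to treat $|S|=d$. An entry lies in $S$ with probability at most $2/(K+2)<\beta$. Chernoff's bound gives $\Pr[f_r(S)>\beta]\le K^{-c_2t}$, where
$$c_2=\inf_{K\ge K_0}\frac{\mathrm{KL}\big(\beta\,\|\,2/(K+2)\big)}{\log K}$$
and $\mathrm{KL}$ is binary relative entropy. The ratio is positive and continuous and tends to $\beta$, so $c_2>0$.

We have $en/d\le K^4$ and $d\le2sj/\delta$. By (3), property 2 fails with probability at most
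$$\binom nd\binom MjK^{-c_2tj}\le K^{j(8s/\delta+\eta s-c_2t)}.$$
This is less than $1$ for $t=\lceil9s/(\delta c_2)\rceil$. The two kinds of lists are independent, so both properties can hold together. □

Fix such lists. Define the $M\times m$ matrix $W$ by $(Wu)_r=\frac1s\sum_lu_{p(r,l)}$.

**Lemma 7.** *For all $h\in\mathbb R^M$ and all $S\subseteq[n]$ with $|S|\le d$,*
$$\sum_r\big(1-2f_r(S)\big)|h_r|+2\|W^\top h\|_1\ge\frac\gamma2\|h\|_1.$$

*Proof.* We first show, following Berinde et al. (2008), that every set $B$ of at most $j$ rows satisfies
$$\|h_B\|_1\le\|W^\top h\|_1+6\eta\|h\|_1.\tag{4}$$
Number the rows so that $|h_1|\ge|h_2|\ge\cdots$. We may take $B=[j]$. Let $\Gamma$ be the set of values in the $p$-lists of $B$. Read all $p$-lists in order. Call an entry a *collision* if its value lies in $\Gamma$ and has occurred before. Let $\kappa_r$ be the number of collisions in row $r$.

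Each value in $\Gamma$ has exactly one entry that is not a collision, and that entry lies in a row of $B$. The triangle inequality on the coordinates in $\Gamma$ therefore gives
$$s\|W^\top h\|_1\ge s\|h_B\|_1-2\sum_r\kappa_r|h_r|.$$
By expansion, the first $i\le j$ rows contain at most $\eta si$ collisions. Any set $B'$ of at most $j$ later rows contains at most $2\eta sj$ collisions, by expansion of $B\cup B'$. Splitting the later rows into such sets gives $\sum_{r\le i}\kappa_r\le3\eta si$ for every $i$. Summation by parts yields $\sum_r\kappa_r|h_r|\le3\eta s\|h\|_1$, which proves (4).

Now let $B=\{r:f_r(S)>\beta\}$. The weight $1-2f_r(S)$ is at least $\gamma$ outside $B$ and at least $\gamma-2$ on $B$. By (4), the left side of the lemma is at least $(\gamma-12\eta)\|h\|_1=\frac\gamma2\|h\|_1$. □

### B.3 Solving for the carriers

Fix a system and the map $y$ of Lemma 5. Let $C_b(\mathbb R)$ denote the bounded continuous functions, and give all product spaces the maximum of the supremum norms. Define a bounded linear operator
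$$\Lambda:C(X)^m\times C_b(\mathbb R)^{M\times t}\to C(X)^M,\qquad\Lambda(v,\varphi)_r=2(Wv)_r+\frac1t\sum_{l=1}^t\varphi_{r,l}\circ y_{q(r,l)}.$$

**Lemma 8.** *The closure of the image of the unit ball under $\Lambda$ contains the ball of radius $\gamma/2$.*

*Proof.* A functional on $C(X)^M$ is a tuple $\mu=(\mu_r)$ of finite signed measures, with norm $\|\mu\|=\sum_r\|\mu_r\|$. By the Hahn–Banach theorem, it suffices to show that the supremum of $\langle\mu,\Lambda(v,\varphi)\rangle$ over the unit ball is at least $\frac\gamma2\|\mu\|$. Write $\mu_r=h_r\rho$ with $\rho=\sum_r|\mu_r|$. The variables $v$ and $\varphi$ can be optimized separately.

The supremum of the $v$ term is
$$2\sum_p\Big\|\sum_rW_{rp}\mu_r\Big\|=2\int\|W^\top h\|_1\,d\rho.$$

For the $\varphi$ term, fix $\xi>0$. Choose $g_r\in C(X)$ with $|g_r|\le1$ and $\int g_r\,d\mu_r\ge(1-\xi)\|\mu_r\|$. Take cells from Lemma 5 on which every $g_r$ oscillates by at most $\xi$.

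Let $q=q(r,l)$. The images under $y_q$ of the cells of $\mathcal C_q$ are disjoint compact sets. On each image, let $\varphi_{r,l}$ be a value that $g_r$ takes on the corresponding cell. Extend $\varphi_{r,l}$ continuously to $\mathbb R$ with $|\varphi_{r,l}|\le1$. Then
$$|\varphi_{r,l}(y_q(x))-g_r(x)|\le\xi+2\cdot\mathbf 1[q\in S(x)].$$
Averaging over $l$ and summing over $r$, the $\varphi$ term is at least
$$\int\sum_r\big(1-2f_r(S(x))\big)|h_r(x)|\,d\rho(x)-2\xi\|\mu\|.$$

Add the two terms and apply Lemma 7 at each $x$. The total is at least $(\gamma/2-2\xi)\|\mu\|$. Let $\xi\to0$. □

*Full proof of Theorem 3.* Define $R:C(X)^m\to C(X)^M$ by
$$(Rv)_{(a,i)}=0\quad(i\le n),\qquad(Rv)_{(a,n+p)}=v_p\circ T_a\quad(p\in[m]).$$
Then $\|R\|\le1$ for every choice of actions. Put
$$\Lambda'(v,\varphi)=\Lambda(v,\varphi)-\frac\gamma8Rv.$$

By Lemma 8, each $g\in C(X)^M$ admits $(v,\varphi)$ of norm at most $\frac2\gamma\|g\|$ with $\|g-\Lambda(v,\varphi)\|\le\frac14\|g\|$. It follows that $\|g-\Lambda'(v,\varphi)\|\le\frac12\|g\|$. Repeat this on the residual and sum the resulting geometric series. This shows that $\Lambda'$ is surjective.

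Solve $\Lambda'(v,\varphi)=g$, where $g_{(a,i)}=y_i\circ T_a$ for $i\le n$ and $g_{(a,i)}=0$ for $i>n$. Set $u=\frac\gamma8v$ and $z=(y,u)$. The encoder $z$ is continuous, and it is injective because $y$ is. For every row $r=(a,i)$, including the rows of the carriers, the equation reads
$$z_i\circ T_a=\frac{16}{\gamma s}\sum_{l=1}^su_{p(r,l)}+\frac1t\sum_{l=1}^t\varphi_{r,l}\circ y_{q(r,l)}.$$
The right side defines an additive continuous update on $\mathbb R^N$. Its fan-in is at most $s+t=O(L)=O(\min\{d,L\})$. The lists were chosen without reference to the system. □

## C REMAINING PROOFS

### C.1 Two inputs per unit

*Proof of Corollary 2.* Apply Theorem 3 to $k'$ actions with $K_0=3$ and $K=3k'$. The fan-in is at most $2^\ell$ for an absolute integer $\ell\ge1$.

For a word $w=a_1\cdots a_e$ write $T_w=T_{a_1}\circ\cdots\circ T_{a_e}$, so that $T_w\circ T_a=T_{wa}$. Take the $k'=k^\ell$ maps $T_w$ with $|w|=\ell$ as actions. We obtain an encoder $z$ of width $N\le3k^\ell d$. After padding with zeros, each $z_i\circ T_w$ with $|w|=\ell$ is a sum of $2^\ell$ terms of the form $\varphi\circ z_j$.

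Arrange each sum as a complete binary tree. Let $\mathcal G_e$ be the list of all partial sums at depth $e$. Thus $\mathcal G_0$ consists of the functions $z_i\circ T_w$ with $|w|=\ell$, and $\mathcal G_\ell$ consists of the single terms. The new units are
$$z_i\circ T_w\quad(0\le|w|<\ell),\qquad g\circ T_w\quad(g\in\mathcal G_e,\ |w|=e,\ 0\le e<\ell).$$
They include $z$, so the new encoder is injective. There are $O(k^{3\ell}d)$ of them.

Under action $a$, a unit of the first kind copies the unit $z_i\circ T_{wa}$. For a unit of the second kind, let $g',g''$ be the children of $g$. Its next value is $g'\circ T_{wa}+g''\circ T_{wa}$. If $e+1<\ell$, both summands are units. If $e+1=\ell$, each has the form $\varphi\circ(z_j\circ T_{wa})$, and $z_j\circ T_{wa}\in\mathcal G_0$ is a unit. So the fan-in is at most two, and the wiring depends only on $d$ and $k$.

For the last claim, use the actions of Lemma 1. For each $e\ge1$ the family $(T_w)_{|w|=e}$ has the lifting property, by induction. Indeed, given maps $(\phi_{wa})$, first lift $(\phi_{wa})_w$ to $\psi_a$ for each $a$, and then lift $(\psi_a)_a$.

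A model of fan-in one is also a model of fan-in one for this family. Take $k^e>N$. Then a nonconstant unit reads the same unit $j$ under two different words. Lemma 3 gives $1=\operatorname{rk}\{j\}\ge\min\{D,2\}$, which is false for $d\ge3$. □

### C.2 Differentiable coordinates

*Proof of Proposition 1.* Almost every symmetric family $A=(A_a)$ has no nontrivial common invariant subspace. Indeed, generically $A_1$ has simple spectrum and $A_2$ has no zero entry in its eigenbasis. Call such families irreducible.

Suppose there are $B$ connections. Differentiating (1) at $0$ gives $S_aV=VA_a$, where $V=Dz(0)$ is injective and the matrices $S_a=DF_a(z(0))$ have at most $B$ nonzero entries in total.

Fix the width and the positions of these entries. Consider the semialgebraic set of pairs $(S,A)$ such that $A$ is symmetric and irreducible and such a $V$ exists. For fixed $S$, the family $A$ is similar to one of the finitely many composition factors of $S$. Similar symmetric families are orthogonally similar, by polar decomposition. So each fiber has dimension at most $d(d-1)/2$.

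The families $A$ that occur therefore form a semialgebraic set of dimension at most $B+d(d-1)/2$. This set has measure zero if
$$B<k\frac{d(d+1)}2-\frac{d(d-1)}2=(k-1)\frac{d(d+1)}2+d.$$
There are countably many widths and patterns, so the union of these sets also has measure zero. □
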